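\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Exponential Instability of Mirror Descent Policy Optimisation in Robust and Robust Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust policies are commonly trained by alternating a mirror descent step on the policy with a worst-case choice of the transition kernel. This paper shows that the scheme is exponentially unstable under $s$-rectangular uncertainty, for every mirror map that is well conditioned near the uniform policy. We construct a robust Markov decision process with $\cO(n^2)$ states, two actions and a horizon polynomial in $n$. Started at the optimal policy, with exact values and any fixed step size between $2^{-n}$ and $1$, the method leaves the optimum and then has regret at least $1$ forever. The same instance defeats entropic and Euclidean updates, and strongly convex regularisation does not stabilise small steps. With one constraint added, primal-dual methods with bounded multipliers turn a safe optimal policy into permanently unsafe ones. For bounded schedules made of at most $n$ monotone pieces, $2^n$ iterations do not suffice, even if the iterates are averaged. Conversely, the Euclidean method converges with exponentially small steps, so its worst-case iteration complexity is exponential in a power of the horizon.
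\end{abstract}

\section{Introduction}
A reinforcement learning policy is often trained in one environment and used in another, and it may have to meet safety requirements in both. Robust Markov decision processes (RMDPs) model the mismatch by an adversary who selects the transition kernel from an uncertainty set. Robust constrained MDPs (RCMDPs) also impose constraints under every kernel in that set.

Policy mirror descent (PMD) is a standard optimiser for ordinary MDPs, where its rate does not depend on the number of states \citep{Agarwal2021,Xiao2022}. Its robust version computes a worst-case kernel for the current policy and then takes an ordinary PMD step under that kernel. For $(s,a)$-rectangular sets, where the adversary treats each action separately, the method converges quickly \citep{Li2022}. It has also been proposed for the less conservative $s$-rectangular sets, where the adversary must treat the actions of a state jointly \citep{Wang2024}.

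\citet{Bossens2025} ask whether mirror descent can be as fast for RCMDPs as it is without uncertainty, and they propose a positive answer that covers $s$-rectangular sets. RCMDPs have since been shown to be NP-hard \citep{Kitamura2026}. That result needs several costs with conflicting worst cases. It leaves open whether the core of the method works, namely PMD on a single robust cost, a problem that dynamic programming solves efficiently. Large steps fail there because they overshoot a randomised optimal policy. In non-smooth convex optimisation the remedy is a smaller step, which leaves an error proportional to the step size. Does the same remedy work for robust PMD?

We show that it does not. The adversary can collect the tiny overshoots at one state and amplify them exponentially, using the policy at other states as storage. The results are as follows.
\begin{itemize}
\item \textbf{Exponential instability:} on one RMDP of polynomial size, PMD with any fixed step in $[2^{-n},1]$ leaves the optimal policy and never returns (Theorem~\ref{th: instability}).
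\item \textbf{Loss of safety:} the same happens to primal-dual methods on an RCMDP with a Slater point and no duality gap, and to the exact version of the algorithm of \citet{Bossens2025} (Corollary~\ref{cor: RCMDP}).
\item \textbf{Exponential iteration complexity:} decay, warm-up, up to $n$ monotone phases, regularisation and averaging do not give a polynomial algorithm (Theorem~\ref{th: schedules}).
\item \textbf{A converse:} Euclidean PMD with step $\eta$ has an error floor of order $\eta^{(1-\gamma)/4}$, where $\gamma$ is the discount factor (Theorem~\ref{th: upper}).
\end{itemize}
The lower bounds rest on two techniques.
\begin{itemize}
\item \textbf{Separating values from gradients:} uncertain self-loops let us prescribe how a state's value depends on its policy and, separately, how fast PMD changes that policy (Lemma~\ref{lem: realisation}).
\item \textbf{An amplifier with almost no loss of speed:} nine states turn an oscillation into a much larger one that rises at nearly the same rate. Up to $n$ such stages can be stacked (Lemma~\ref{lem: amplification}).
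\end{itemize}

\section{Related work}
\subsection{Robust constrained objectives}
\citet{Bossens2025} combine the primal-dual method of \citet{Liu2021} with an adversary that maximises the Lagrangian. Their analysis treats the total effect of the kernel changes as a constant. \citet{Kitamura2026} prove that finding a near-optimal stationary policy of an RCMDP is NP-hard, even for $(s,a)$-rectangular sets. Our results require no complexity assumption, and our instances are easy to solve by other means.

\subsection{Adversarial transition kernels}
An $s$-rectangular RMDP with polytopic uncertainty \citep{Wiesemann2013} is a zero-sum stochastic game. Our results therefore also apply to PMD against a best-responding opponent in such games. Alternating full best responses is classically known to cycle \citep{Condon1993}. Projected policy gradient with separated time scales, by contrast, has polynomial guarantees \citep{Daskalakis2020}. That method weights each state by its occupancy, whereas PMD cancels this weight.

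Our adversary imitates two standard electronic circuits, the charge pump \citep{Dickson1976} and the three-stage ring oscillator. Assembling a multi-scale instability from circuit elements is an idea also found in \citet{Tao2016}. We use no results from these two works.

\subsection{Policy optimisation algorithms}
Table~\ref{tab: related} summarises the closest guarantees. The closest lower bound is that of \citet{Li2023}, who show that softmax policy gradient can take exponential time in ordinary MDPs. There, progress stalls because action probabilities become very small, and PMD avoids the problem. In our amplifier the probabilities stay close to $1/2$, which is why the choice of mirror map does not matter.

\begin{table}[h]
\centering
\caption{Guarantees for PMD. Here $T$ counts iterations, except in the row marked as sample-based.}
\label{tab: related}
\small
\begin{tabular}{lll}
\toprule
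\textbf{Reference} & \textbf{Setting} & \textbf{Result}\\
\midrule
\citet{Xiao2022} & MDP & $\cO(1/T)$ with fixed steps\\
\citet{Liu2021} & constrained MDP & $\tilde{\cO}(1/T)$\\
\citet{Li2022} & $(s,a)$-rectangular RMDP & linear with increasing steps\\
\citet{Wang2024} & $s$-rectangular RMDP & stated: linear with increasing steps\\
\citet{Bossens2025} & $s$-rectangular RCMDP & stated: $\tilde{\cO}(1/T^{1/3})$, sample-based\\
Theorems~\ref{th: instability} and~\ref{th: schedules} & $s$-rectangular RMDP & instability; exponential lower bound\\
Theorem~\ref{th: upper} & $s$-rectangular RMDP & exponential upper bound (Euclidean)\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
An RMDP is a tuple $(\cS,\cA,\rho,c_0,\cP,\gamma)$ with $S$ states, $A$ actions and costs $c_0(s,a)\in[-1,1]$. The horizon is $H=1/(1-\gamma)$, and we take the starting distribution $\rho$ to be uniform. For a stationary policy $\pi$ and a kernel $p$, let $V_{\pi,p}$ and $Q_{\pi,p}$ be the discounted state and state-action costs. Define
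\[
V_\pi(s)=\max_{p\in\cP}V_{\pi,p}(s),\qquad \Phi(\pi)=\max_{p\in\cP}V_{\pi,p}(\rho).
\]
A kernel attaining $\Phi(\pi)$ is a \emph{worst-case kernel}. The \emph{regret} of $\pi$ is $\Phi(\pi)-\Phi(\pi^*)$, where $\pi^*$ minimises $\Phi$.

The uncertainty set is $s$-rectangular if $\cP=\prod_s\cP_s$ with compact convex sets $\cP_s\subseteq\Delta(\cS)^{\cA}$. We use three standard facts about such sets \citep{Wiesemann2013}. First, $V_\pi$ is the unique solution of
\begin{equation}
\label{eq: bellman}
V(s)=\max_{p\in\cP_s}\sum_a\pi(a|s)\Big(c_0(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s')\Big).
\end{equation}
Second, since $\rho$ has full support, the worst-case kernels are those attaining this maximum at every state, and $\Phi(\pi)=V_\pi(\rho)$. Third, $\pi^*$ minimises $V_\pi(s)$ at all states simultaneously.

An RCMDP with one constraint has a second cost $c_1$, with value $V^1_{\pi,p}$, and requires $\max_pV^1_{\pi,p}(\rho)\le0$. Its Lagrangian with multiplier $\lambda\ge0$ is the value of the cost $c_0+\lambda c_1$.

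\section{PMD for RMDPs}
Let $h$ be a mirror map with Bregman divergence $B_h$, and let $r$ be a regulariser with weight $\tau\ge0$. Starting from the uniform policy $\pi_0$, PMD selects a worst-case kernel $p_k$ for $\pi_k$ and updates each state by
\begin{equation}
\label{eq: PMD}
\pi_{k+1}(\cdot|s)=\operatorname*{arg\,min}_{\pi\in\Delta(\cA)}\Big\{\langle Q_{\pi_k,p_k}(s,\cdot),\pi\rangle+\tau r(\pi)+\frac1{\eta_k}B_h\big(\pi,\pi_k(\cdot|s)\big)\Big\}.
\end{equation}
Negative entropy gives the softmax natural policy gradient, and the squared norm gives the Euclidean method.

We also allow \emph{regularised evaluation}, in which $\tau r(\pi_k(\cdot|s))$ is added to the cost of each state when $p_k$ and $Q_{\pi_k,p_k}$ are computed. This includes the robust version of entropy-regularised natural policy gradient \citep{Cen2022}. Theorems~\ref{th: instability} and~\ref{th: schedules} hold with either kind of evaluation. Regret always refers to the unregularised cost.

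\section{Exponential instability of PMD}
\subsection{General assumptions}
The lower bounds use two actions, $+1$ and $-1$. A policy is described by its \emph{coordinates} $x_s=\pi(+1|s)-1/2$, and $h$ and $r$ are viewed as functions of one coordinate. Fix a constant $C\ge4$.

\begin{assumption}[Local conditioning]
\label{ass: conditioning}
The functions $h$ and $r$ are convex. On $[-1/C,1/C]$ they are twice continuously differentiable, with second derivatives in $[1/C,C]$. Moreover, $r(0)=r'(0)=0$.
\end{assumption}
The squared norm, the negative Shannon and Tsallis entropies and the log-barrier all qualify for some $C$, after subtracting a constant.

\begin{assumption}[Exact inner solver]
\label{ass: vertex}
Values are exact, and $p_k$ is any worst-case kernel that is a vertex of $\cP$.
\end{assumption}
Our uncertainty sets are polytopes, so such a kernel exists. The vertex condition matters only at ties, and Section~\ref{sec: fixed} explains how to remove it.

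Until Section~\ref{sec: upper}, both assumptions are in force and $n\ge\max\{n_0,6C^3\}$ is an integer, where $n_0$ is a sufficiently large absolute constant. We set
\[
\nu=n^{-61},\qquad \sigma=n^{-100},\qquad \epsilon=n^{-230},\qquad K=n^{240},\qquad H=n^{700}.
\]
The exponents are chosen to make the inequalities easy to check and are not optimised.

\begin{lemma}[One PMD step]
\label{lem: step}
Let $x$ and $x'$ be the coordinates of a state before and after Eq.~\ref{eq: PMD}, and let $g=Q_{\pi_k,p_k}(s,+1)-Q_{\pi_k,p_k}(s,-1)$. If $z:=|x|+C\eta_k|g|<1/C$, then $|x'|\le z$ and
\begin{equation}
\label{eq: step}
x'-x=-\omega\eta_k(g+\tau\omega'x')\qquad\text{for some }\omega,\omega'\in[1/C,C].
\end{equation}
\end{lemma}
\begin{proof}
The objective is convex, with derivative $g+\tau r'(y)+(h'(y)-h'(x))/\eta_k$ at $y$. This derivative is non-negative at $z$ and non-positive at $-z$, so it vanishes at a point $x'\in[-z,z]$. Apply the mean value theorem to $h'$ and $r'$.
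\end{proof}

\subsection{Realising networks as RMDPs}
It is easier to describe the instances by equations for their values.

\begin{definition}[Network]
A network is a finite set of nodes. Each node $s$ has finitely many branches. A branch consists of a rate $q\in[n^{-630},1]$ and an expression
\[
f=f_0+f_1x_s+\sum_{s'}\mu(s')N(s'),
\]
where $N(s')$ is the value of node $s'$, $|f_0|,|f_1|\le1$, $\mu\ge0$ and $\sum_{s'}\mu(s')\le1-\nu$. The gradient of the branch is $qKf_1$.
\end{definition}

\begin{lemma}[Realisation]
\label{lem: realisation}
For every network there is an $s$-rectangular RMDP with horizon $H$, whose states are the nodes and two or more absorbing states, with the following properties.
\begin{enumerate}
\item[a)] The values $N=V_\pi/K$ are the unique solution of
\begin{equation}
\label{eq: network}
N(s)=\max_{\text{branches of }s}\{f+\xi\},
\end{equation}
with $\xi=0$, and $\Phi(\pi)=\frac KS\sum_sN(s)$, where the sum is over nodes. Under regularised evaluation of a PMD iterate, Eq.~\ref{eq: network} holds with $\xi=\tau r(x_s)/(qK)$.
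\item[b)] Call a branch active if it attains the maximum. Under any worst-case kernel, $Q(s,+1)-Q(s,-1)$ is a convex combination of the gradients of the active branches. Under a vertex, it is one of these gradients.
\end{enumerate}
\end{lemma}
\begin{proof}
Nodes have zero cost. Add absorbing states $\oplus$ and $\ominus$ with costs $+1$ and $-1$, and hence values $\pm H$. Any further absorbing states have zero cost. The two actions coincide at absorbing states, so PMD stays uniform there.

For each branch of $s$, define a kernel by
\[
\gamma p(s'|s,a)=(1-q)\mathbf 1\{s'=s\}+q\mu(s')\qquad\text{for nodes }s'.
\]
The remaining probability $m$ satisfies $\gamma m\ge q\nu-1/H\ge q\nu/2$. Split it between $\oplus$ and $\ominus$ so that
\[
\gamma H\big(p(\oplus|s,a)-p(\ominus|s,a)\big)=qK(f_0+af_1/2).
\]
This is possible because $2K\le H\nu/2$. Let $\cP_s$ be the convex hull of these kernels.

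Under the kernel of a branch, $Q(s,+1)-Q(s,-1)=qKf_1$, and the average of $Q(s,\cdot)$ under $\pi$ is $(1-q)KN(s)+qK(f+\xi)$. Eq.~\ref{eq: bellman} therefore reads $0=\max qK(f+\xi-N(s))$. All rates are positive, so this is equivalent to Eq.~\ref{eq: network}, with the same maximisers. The absorbing states contribute zero in total to $\Phi$.
\end{proof}

The rates do not affect the unregularised values, but they scale the gradients. A branch with $f_1\ne0$ is said to have \emph{drift} $v$ if its rate is chosen so that its gradient is $-\sigma v$. A branch with $f_1=0$ has drift zero and is given rate $1$. PMD moves a coordinate in the direction of the active drift.

\subsection{Analysis of the amplifier}
\begin{definition}[Tower]
\label{def: tower}
Let $\eta\in[4^{-n},1]$, $u=\sigma\eta/(2C)$ and $e_\ell=n^{20+44\ell}$. Let $L$ be the least positive integer with $e_Lu\ge\epsilon$, so that $L\le n$. The tower for $\eta$ is the following network, in which coordinates and values are measured in units of $u$.

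Level $0$ is one node $\mathsf s$, the source. It has the branch $x$ with drift $-n^5$ and the branch $-x$ with drift $n^{30}$. The outputs of level $0$ are $y^0_0=(1-\nu)N(\mathsf s)$ and $y^0_1=y^0_2=0$.

Level $\ell\in\{1,\dots,L\}$ has three gates $j\in\mathbb Z_3$. Gate $j$ has three nodes $(\ell,j,i)$, $i\in\mathbb Z_3$. Put
\[
e=e_{\ell-1},\quad E=e_\ell,\quad d=ne,\quad \kappa=n^{-30},\quad \theta_0=n^{11}E,\quad \theta_1=\theta_2=n^7E.
\]
The output and the control of gate $j$ are
\[
y^\ell_j=(1-\nu)\max_iN(\ell,j,i),\qquad w_j=\kappa\,(y^\ell_{j-1}-\theta_{j-1}).
\]
Node $(\ell,j,i)$, with coordinate $x$, has the following branches.
\begin{center}
\upshape
\begin{tabular}{lll}
\toprule
\textbf{Branch} & \textbf{Expression} & \textbf{Drift}\\
\midrule
hold & $y^{\ell-1}_i+x-e$ & $-1$\\
dump & $w_j+x-e$ & $-n^{16}$\\
idle & $\max\{y^{\ell-1}_i,w_j\}$ & $0$\\
charge & $y^\ell_j-d-\nu x$ & $n^{18}$\\
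\bottomrule
\end{tabular}
\end{center}
An expression containing a maximum, directly or through an output, stands for one branch per term of the maximum.
\end{definition}

The rates required here lie in $[n^{-340},1]$, and the constants are less than $1$ in the original units. Every node of a tower has non-negative value under every policy. All values vanish under the uniform policy, which is therefore optimal.

The tower works as follows. The source repeatedly overshoots its optimum and slides back. Within a gate, the value of node $i$ is roughly its input $y_i^{\ell-1}$ plus its coordinate. When a node lags behind the others, the adversary selects its charge branch, and PMD raises the coordinate until the node catches up. Hence the output follows a rising input and barely responds to a falling one.

A high control overrides the inputs and empties the gate. Each gate is emptied when its predecessor is high, so the three gates oscillate. At all times one of them is rising, almost as fast as the level below, and this drives the next level.

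\begin{lemma}[Amplification]
\label{lem: amplification}
Let $\eta\in[4^{-n},1]$ and $\tau\le\min\{1,n^{-150}/\eta\}$. Run PMD on the tower for $\eta$ with step sizes in $[\eta,2C\eta]$, which may depend on the state and the history. At every iteration $k\ge n^{69}/\eta$, some gate of level $L$ has output at least $n^6\epsilon$ and contains a node whose unregularised value is at least $\epsilon$. Both bounds are in the original units.
\end{lemma}
\begin{proof}
The proof is an induction on the level. Each level multiplies the amplitude by $n^{44}$ and loses only a fraction $\cO(n^{-2})$ of the guaranteed rate of increase. The full proof is in Appendix~\ref{app: amplification}.
\end{proof}

\subsection{Instability under fixed step sizes}
\label{sec: fixed}
\begin{theorem}[Exponential instability]
\label{th: instability}
There is an $s$-rectangular RMDP with $10n^2$ states, two actions and horizon $n^{700}$, depending only on $n$ and $C$, with the following properties.
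\begin{enumerate}
\item[a)] The initial policy $\pi_0$ is optimal from every state, and $\Phi(\pi_0)=0$.
\item[b)] Let $\eta\in[2^{-n},1]$ and $\tau\le\min\{1,n^{-150}/\eta\}$. For every $h$ and $r$ satisfying Assumption~\ref{ass: conditioning}, and all step sizes in $[\eta,C\eta]$, possibly depending on the state and the history,
\[
\Phi(\pi_k)-\Phi(\pi^*)\ge1\qquad\text{for all }k\ge n^{70}/\eta.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take the disjoint union of the towers for $1,2^{-1},\dots,2^{-n}$. It has at most $(n+1)(9n+1)$ nodes, and we realise it with $S=10n^2$. Part a) was noted after Definition~\ref{def: tower}.

For b), choose a power of two $\eta'\in(\eta/2,\eta]$. All steps lie in $[\eta',2C\eta']$, so Lemma~\ref{lem: amplification} applies to the tower for $\eta'$. For $k\ge n^{70}/\eta$, one of its nodes has value at least $\epsilon$. All other nodes have non-negative values, so $\Phi(\pi_k)\ge K\epsilon/S\ge1$.
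\end{proof}

In particular, no bound of the form $\operatorname{poly}(S,A,H)\big(\eta^{c}+(\eta T)^{-c}\big)$ with a constant $c>0$ can hold for the last iterate or for the average regret. This is so although the distribution mismatch coefficient is at most $S$. For $\eta\le n^{-150}$ the theorem allows $\tau=1$, and $\pi_0$ is then also the optimum of the regularised problem.

\paragraph{Ties.} The proof uses the vertex condition only when a source has coordinate exactly zero. Fix $h$, $r$, $\tau$ and a deterministic schedule. Finite sequences of branch choices can then produce only countably many source coordinates. Replace the source expressions by $\pm(x-\zeta)$, where $\zeta>0$ is arbitrarily small and avoids these coordinates. No tie then occurs at a source, and the proof goes through with $(x-\zeta)^+$ in place of $x^+$. Thus $\Phi(\pi_k)\ge1$ for $k\ge n^{70}/\eta$ under every choice of worst-case kernels, while $\Phi(\pi^*)=0$ and $\Phi(\pi_0)\le K\zeta$.

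\paragraph{Large steps.} Steps above $1$ need no amplifier. Consider one node with branches $\pm x$ and gradients $\pm1$. If $\eta_k\ge1$ and $\tau\le1$, the optimality condition in the proof of Lemma~\ref{lem: step} cannot hold with both $|x|$ and $|x'|$ below $1/(3C)$. One of any two consecutive iterates is therefore far from the optimum.

\subsection{Extension to RCMDPs}
\begin{corollary}[Loss of safety]
\label{cor: RCMDP}
Take the RMDP of Theorem~\ref{th: instability}, with $C\ge6$.
\begin{enumerate}
\item[a)] Add the constraint-cost $c_1=c_0/2-1/(4H)$. Then $\pi_0$ is optimal, it satisfies the constraint with slack $1/4$ under every kernel, and there is no duality gap. Apply PMD to the Lagrangian, with $\tau=0$, a fixed step $\eta\in[2^{-n},1]$, and any rule that keeps the multipliers in $[0,C]$. Every iterate with $k\ge n^{70}/\eta$ violates the constraint by at least $1/4$.
\item[b)] Add instead $c_1\equiv-1$. Run Robust Sample-based PMD-PD \citep{Bossens2025} with exact values and kernels as in Assumption~\ref{ass: vertex}. Use any penalty coefficient $\alpha\in[1,2^n]$, the prescribed inner learning rate $(1-\gamma)/\alpha$, and any positive number of inner policy updates. The average regret has limit inferior at least $1$.
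\end{enumerate}
\end{corollary}
\begin{proof}
a) Here $V^1_{\pi,p}=V_{\pi,p}/2-1/4$. The unconstrained optimum $\pi_0$ is feasible with slack $1/4$, so $\lambda=0$ closes the duality gap. The Lagrangian cost is $(1+\lambda_k/2)c_0$ plus a constant. The method is therefore PMD on $c_0$ with steps $(1+\lambda_k/2)\eta\in[\eta,C\eta]$, and Theorem~\ref{th: instability} applies.

b) The multiplier only adds a constant to the cost. With the prescribed learning rate, each inner update has the form
\[
\pi(a|s)\propto\pi_k(a|s)\exp\Big(-\tfrac1\alpha\big(c_0(s,a)+\gamma\langle p_k(\cdot|s,a),W\rangle\big)\Big),
\]
where $W$ is the KL-penalised value of the previous inner policy. At a node, the two actions differ only in how they split mass between $\oplus$ and $\ominus$, and $W(\oplus)-W(\ominus)=2H$ throughout. Every inner update therefore returns the entropic PMD step with $\eta=1/\alpha$. Negative entropy satisfies Assumption~\ref{ass: conditioning} for $C\ge6$.
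\end{proof}

For large $n$, part b) includes the coefficient $\alpha=2\gamma^2H^3$ prescribed by \citet{Bossens2025}. The guarantee in their Theorem~2c therefore fails for $s$-rectangular sets when the estimation errors are zero. Increasing $\alpha$ by a polynomial factor does not repair it.

\subsection{Extension to step size schedules}
In Theorem~\ref{th: instability}, one could simply return the initial policy. The next result excludes every selection or average of the iterates, and it covers time-varying steps.

\begin{theorem}[Exponential iteration complexity]
\label{th: schedules}
Fix $h$, $r$, any $\tau\ge0$, and a schedule $(\eta_k)$ in $(0,1]$ that is a concatenation of at most $n$ monotone sequences. There is an $s$-rectangular RMDP with $20n^3$ states, two actions and horizon $n^{700}$ on which all of $\pi_0,\dots,\pi_{2^n}$ have regret at least $1$. So does every policy obtained by taking a convex combination of these iterates at each state.
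\end{theorem}
Since $S$, $A$ and $H$ are determined by $n$, the schedule and the regularisation may be tuned to them.

\begin{proof}
\textbf{Blocks.} Among the iterations $k<2^n$, those with $\eta_k\le4^{-n}$ have total step size at most $1$. The others form at most $2n^2$ intervals, called blocks, in each of which $\eta_k\in(\eta,2\eta]$ for one power of two $\eta\ge4^{-n}$. Give each block its own tower for that $\eta$.

\textbf{Starting the towers.} Add a clock node $\mathsf c$ with the single branch $\delta x$ and rate $1$. Choose $\delta>0$ below the unit $u$ of every tower and such that $2^nCK\delta<1/(2C)$. Lemma~\ref{lem: step} then applies to the clock for $2^n$ iterations.

Let $\phi(x)=K\delta x+\tau r(x)$, so that $\phi'(0)>0$. If $\phi'(x)>0$, the optimality condition gives $x'<x$ and $\phi'(x')=(h'(x)-h'(x'))/\eta_k>0$. Hence both $x$ and $\phi(x)$ strictly decrease. Under either kind of evaluation, the clock values $t_k=N(\mathsf c)$ strictly decrease from $0$ and stay above $-\delta/2$. They do not depend on the rest of the network.

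For a block beginning at $k_0\ge1$, choose $t^*\in(t_{k_0},t_{k_0-1})$. Give its source the additional branch $(N(\mathsf c)-t^*)/2$, which has drift zero. Suppose $k<k_0$ and all coordinates of the tower are zero. Then this branch is the only active one at the source. All values in the tower lie in $[0,u]$, so only idle branches are active elsewhere. By induction, the coordinates remain zero until $k_0$.

From $k_0$ onwards the additional expression is negative. It also has the smallest term $\xi$ among the source branches, so it is never active again. During its block, the tower thus behaves as in Lemma~\ref{lem: amplification}, provided $\tau\le n^{-150}$.

\textbf{A node that cannot learn.} Add a node $\mathsf o$. Its first branch is $\epsilon+x$, with gradient $g_0=n^{-390}$. Its other branches are the top-level outputs of all towers, with drift zero. We show by induction that its coordinate stays in $[-\epsilon/2,0]$.

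At this node $g\in[0,g_0]$. By Eq.~\ref{eq: step}, $x\le0$ implies $x'\le0$. The coordinate can decrease only when the first branch is active, and then by at most $C\eta_kg_0$. Whenever it decreases, $\tau|x'|\le Cg_0$. Hence $\tau|x|\le Cg_0$ at all times. If $\tau>n^{-150}$, this already gives $|x|\le Cn^{-240}\le\epsilon/2$.

Suppose $\tau\le n^{-150}$. The first branch, including $\xi$, is at most
\[
\epsilon+\tau r(x)/g_0\le\epsilon+C^2|x|/2<n^6\epsilon.
\]
By Lemma~\ref{lem: amplification}, it is inactive after the first $\lceil n^{69}/\eta\rceil$ iterations of each block. The iterations at which it is active therefore have total step size at most $2n^2\cdot4n^{69}+1\le n^{72}$. It follows that $|x|\le Cn^{72}g_0\le\epsilon/2$.

\textbf{Regret.} Realise the network with $S=20n^3$. Every policy in the statement has $x_{\mathsf o}\ge-\epsilon/2$, and hence $N(\mathsf o)\ge\epsilon/2$. The policy with $x_{\mathsf o}=-\epsilon$, $x_{\mathsf c}=-1/2$ and all other coordinates zero has $N(\mathsf o)=0$. Since $\pi^*$ is optimal from every state, the regret is at least $K\epsilon/(2S)\ge1$.
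\end{proof}

\subsection{Convergence with exponentially small steps}
\label{sec: upper}
Sufficiently small steps do stabilise PMD. The proof uses an earlier iterate as the comparator, as in the last-iterate analysis of \citet{Shamir2013}, to show that values can only rise sublinearly in time.

\begin{theorem}[Error floor of Euclidean PMD]
\label{th: upper}
Consider any $s$-rectangular RMDP. Let $h=\frac12\|\cdot\|_2^2$, $\tau=0$ and $\eta_k=\eta\le1$, and let $p_k$ be any worst-case kernel. With $m=\lceil\eta^{-1-(1-\gamma)/4}\rceil$,
\[
\|V_{\pi_k}-V_{\pi^*}\|_\infty\le2H\gamma^{\lfloor k/m\rfloor}+10AH^4\eta^{(1-\gamma)/4}.
\]
\end{theorem}
\begin{proof}
Write $V_k=V_{\pi_k}$, $Q_k=Q_{\pi_k,p_k}$ and $G=AH^2/2$. For any policy $\pi$, Eq.~\ref{eq: bellman} gives
\[
\langle Q_k(s,\cdot),\pi_k(\cdot|s)-\pi(\cdot|s)\rangle\ge(V_k-V_\pi)(s)-\gamma\max_{s'}(V_k-V_\pi)(s').
\]
The update projects $\pi_k(\cdot|s)-\eta Q_k(s,\cdot)$ onto the simplex. Expanding its squared distance to $\pi(\cdot|s)$ and telescoping gives, for every $l\ge1$,
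\begin{equation}
\label{eq: window}
\frac1{l+1}\sum_{j=0}^l\Big[(V_{k+j}-V_\pi)(s)-\gamma\max_{s'}(V_{k+j}-V_\pi)(s')\Big]\le\frac{\|\pi(\cdot|s)-\pi_k(\cdot|s)\|_2^2}{2\eta(l+1)}+\eta G.
\end{equation}

Let $\beta=(1+\gamma)/2$ and $M=\sup_{k,s,l\ge1}(V_{k+l}(s)-V_k(s))^+/l^\beta$, which is finite. Concavity and the trapezoidal rule give $\frac1{l+1}\sum_{j=0}^lj^\beta\le l^\beta/(1+\beta)$. Apply Eq.~\ref{eq: window} with $\pi=\pi_k$, using $V_{k+j}(s)\ge V_{k+l}(s)-M(l-j)^\beta$ and $\max_{s'}(V_{k+j}-V_k)(s')\le Mj^\beta$. This yields
\[
V_{k+l}(s)-V_k(s)\le\frac{1+\gamma}{1+\beta}Ml^\beta+\eta G.
\]
Dividing by $l^\beta$ and taking the supremum shows that $M\le(1+\beta)\eta G/(\beta-\gamma)\le4HG\eta$.

Let $\Delta_k=\|V_k-V_{\pi^*}\|_\infty$. Eq.~\ref{eq: window} with $\pi=\pi^*$ and $l=m$ now gives
\[
\Delta_{k+m}\le\gamma\Delta_k+2Mm^\beta+\frac1{\eta m}+\eta G.
\]
Put $z=(1-\gamma)/4$, so that $\beta=1-2z$. Then $1/(\eta m)\le\eta^z$ and $\eta m^\beta\le2\eta^{1-(1+z)(1-2z)}\le2\eta^z$. Hence $\Delta_{k+m}\le\gamma\Delta_k+10AH^3\eta^z$. Iterating this inequality and using $\Delta_j\le2H$ proves the claim.
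\end{proof}

With a tuned fixed step, Euclidean PMD thus reaches regret $1/2$ within $(2AH)^{\cO(H)}$ iterations. Together with Theorem~\ref{th: schedules}, this shows that its worst-case iteration complexity for two actions and fixed steps in $(0,1]$ is $\exp(H^{\Theta(1)})$.

\section{Conclusion}
Under $s$-rectangular uncertainty, mirror descent against a worst-case kernel is exponentially slower than mirror descent in an ordinary MDP. The difficulty appears without constraints, sampling errors or poor exploration. It comes from the amplification of discretisation errors near an interior optimum, so changing the mirror map does not remove it.

The separation is asymptotic, with large polynomial exponents, and it uses specially designed polytopes rather than norm balls. The results do not cover momentum, optimistic updates, or schedules that vary widely over many more than $n$ monotone pieces. Whether these modifications give a polynomial algorithm is left open.

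\appendix
\section{Supporting estimates and proof of the amplification lemma}
\label{app: amplification}
Throughout this appendix, $\cO(\cdot)$ hides only absolute constants.

\subsection{Movement of a coordinate}
By the minimality of $L$,
\begin{equation}
\label{eq: top scale}
e_Lu\le\max\{n^{44}\epsilon,\,n^{64}u\}\le\max\{n^{-186},\,n^{-36}\eta\}.
\end{equation}
Consider a tower node with $|x|\le2n^{15}e_Lu$. Its gradient is $g=-\sigma v$, where $v$ is a convex combination of active drifts. Since $C\eta_k|g|\le n^{31}u$, Lemma~\ref{lem: step} applies and gives $|x'|\le3n^{15}e_Lu$. By Eq.~\ref{eq: top scale} and the assumption on $\tau$,
\[
C\tau\max\{|x|,|x'|\}\le3Cn^{-171}\le\sigma\nu.
\]
Every tower branch has $qK\ge\sigma$, and $0\le r(x)\le Cx^2/2$. Also, $\omega\eta_k\sigma/u\in[2,4C^3]$. Measuring coordinates and values in units of $u$ from now on, we obtain
\begin{equation}
\label{eq: movement}
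0\le\xi\le\nu|x|,\qquad x'-x=\chi\,(v+\varepsilon),\qquad \chi\in[2,2n/3],\quad|\varepsilon|\le\tfrac12,\quad\varepsilon x'\le0.
\end{equation}
In particular, if $|v|\ge1$, the coordinate moves in the direction of $v$ by an amount between $|v|$ and $n|v|$.

\subsection{Analysis of the source}
A positive source coordinate falls by between $n^5$ and $n^6$. A negative one rises by between $n^{30}$ and $n^{31}$, which we call a \emph{jump}. At zero, one of these two moves occurs, by Assumption~\ref{ass: vertex}. Thus $-n^6\le x_{\mathsf s}\le n^{31}$. The first jump occurs at iteration $0$ or $1$, and consecutive jumps are between $n^{23}$ and $2n^{26}$ iterations apart.

Put $Z^0_0=x_{\mathsf s}^+$ and $Z^0_1=Z^0_2=0$. For $k\le l$, define
\[
\Gamma(k,l)=\sum_{t=k}^{l-1}\Big(1+\big(Z^0_0(t+1)-Z^0_0(t)\big)^+\Big).
\]
The total rise of $Z^0_0$ equals its total fall plus its net change. Hence
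\begin{equation}
\label{eq: Gamma}
l-k\le\Gamma(k,l)\le2n^6(l-k)+n^{31}.
\end{equation}

\subsection{Induction over the levels}
For $\ell\ge1$, let $Z^\ell_j$ be the largest coordinate in gate $j$, and let $R_\ell=2n^3-6n(\ell-1)\ge n^3$. We prove the following statements for every level $\ell\le L$, all $j$, and all $k\le l$.
\begin{enumerate}
\item[(I1)] $0\le Z^\ell_j\le n^{15}e_\ell$ and $|y^\ell_j-Z^\ell_j|\le e_\ell$.
\item[(I2)] $-n^{17}(l-k)\le Z^\ell_j(l)-Z^\ell_j(k)\le\Gamma(k,l)+e_\ell$.
\item[(I3)] If $\ell\ge1$, then for every $k$ some $i$ satisfies $Z^\ell_i(k+e_\ell)-Z^\ell_i(k)\ge(R_\ell-1)e_\ell$.
\item[(I4)] If $\ell\ge1$ and $k\ge2n^4e_\ell$, then $\max_iZ^\ell_i(k)\ge n^7e_\ell/2$.
\end{enumerate}
For $\ell=0$ they follow from the analysis of the source. Fix $\ell\ge1$ and assume them for level $\ell-1$, which higher levels do not influence. Write $U_i=Z^{\ell-1}_i$ and $Z_j=Z^\ell_j$. Recall that $e\ge n^{20}$, $d=ne$ and $E=n^{44}e$.

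Let $k^\dagger$ be the first iteration at which some $Z_j$ exceeds $n^{15}E$. Steps 1--5 concern iterations up to and including $k^\dagger$, at which all coordinates of the level are at most $2n^{15}E$. Step 5 shows that $k^\dagger=\infty$.

\paragraph{Step 1: signs and sizes of moves.}
The coordinates of the level stay non-negative. Indeed, if hold or dump is active, comparison with idle gives $x-e+\nu x\ge0$. Then $x\ge e/2$, which exceeds the largest possible fall $n^{17}$. Otherwise $v\ge0$, and $x'<0\le x$ would contradict Eq.~\ref{eq: movement}.

Eq.~\ref{eq: movement} now gives three facts. A coordinate falls by at most $n^{17}$ and rises by at most $n^{19}$ per iteration. It does not rise unless charge is active. It falls by at most $n$ unless dump is active. The first fact proves the lower bound in (I2).

\paragraph{Step 2: active branches.}
The charge branch, including $\xi$, is at most $y^\ell_j-d$. It is therefore inactive at a node of largest value in its gate. The largest value $\bar N$ in the level satisfies
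\[
\bar N\le\max\{2n^{15}e,\kappa\bar N\}+2(1+\nu)n^{15}E,
\]
so $\bar N\le3n^{15}E$. All terms $\nu N$, $\nu x$ and $\xi$ are consequently at most $e$, and $0\le\max\{y^{\ell-1}_i,w_j\}\le3n^{29}e$. The best branch other than charge equals $\max\{y^{\ell-1}_i,w_j\}+x+\cO(e)$. It follows that
\[
|y^\ell_j-Z_j|\le n^{30}e\le E,\qquad w_j=\kappa(Z_{j-1}-\theta_{j-1})+\cO(e).
\]

Fix a gate $j$ with coordinates $x_0,x_1,x_2$, and define
\[
b_i=\max\{U_i,\kappa(Z_{j-1}-\theta_{j-1})\},\qquad Y=\max_i(b_i+x_i),\qquad D_i=Y-b_i-x_i.
\]
We call $D_i$ the \emph{lag} of node $i$. The estimates above give $y^\ell_j=Y+\cO(e)$ and
\begin{equation}
\label{eq: Y and Z}
0\le Y-Z_j\le2n^{29}e.
\end{equation}
At node $i$, charge exceeds the best other branch by $D_i-d+\cO(e)$. Thus only charge is active if $D_i\ge2d$, and charge is inactive if $D_i\le d/2$.

Call the gate \emph{on} if $Z_{j-1}\le\theta_{j-1}-n^2E$, and \emph{off} if $Z_{j-1}\ge\theta_{j-1}+n^2E$. Since $\kappa n^2E=n^{16}e$ and $0\le U_i\le n^{15}e$, we have the following.
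\begin{itemize}
\item When the gate is on, $b_i=U_i$ and dump is inactive. Each coordinate falls by at most $n$.
\item When the gate is off, the $b_i$ are equal, so $D_i=Z_j-x_i$. Only dump is active at a node with $D_i\le d/2$ and $x_i\ge d/2$.
\end{itemize}

\paragraph{Step 3: speed of the output and size of the lags.}
By (I2) for the previous level and $\kappa n^{19}\le1$,
\[
-n^{17}(l-k)\le b_i(l)-b_i(k)\le\Gamma(k,l)+e.
\]
Define $\hat b_i(l)=\min_{t\le l}\{b_i(t)+\Gamma(t,l)\}$ and $\hat Y=\max_i(\hat b_i+x_i)$. Then $b_i-e\le\hat b_i\le b_i$, $Y-e\le\hat Y\le Y$, and $\hat b_i(l+1)\le\hat b_i(l)+\Gamma(l,l+1)$.

If $x_i$ rises at iteration $l$, then $D_i(l)>d/2$, and so
\[
\hat b_i(l)+x_i(l+1)\le Y(l)-d/2+n^{19}\le\hat Y(l).
\]
If $x_i$ does not rise, the left side is again at most $\hat Y(l)$. Hence $\hat Y(l+1)\le\hat Y(l)+\Gamma(l,l+1)$, which gives
\begin{equation}
\label{eq: speed}
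Y(l)-Y(k)\le\Gamma(k,l)+e.
\end{equation}
Together with Eq.~\ref{eq: Y and Z}, this proves the upper bound in (I2).

Given $l$, let $k\le l$ be the last iteration with $D_i(k)<2d$. It exists because $D_i(0)=0$. If $k<l$, only charge is active at node $i$ at iterations $k+1,\dots,l-1$, so $x_i(l)-x_i(k)\ge n^{18}(l-k-1)-n^{17}$. Combining this with Eq.~\ref{eq: speed} and the bound on the fall of $b_i$ gives
\begin{equation}
\label{eq: lag}
D_i(l)\le3d+\max_{k\le l}\big\{\Gamma(k,l)-\tfrac12n^{18}(l-k)\big\}.
\end{equation}
By Eq.~\ref{eq: Gamma}, the maximum is at most $n^{31}$. It is zero if no jump occurs at iterations $l-n^{14},\dots,l-1$. In particular, for $\ell\ge2$ all lags are at most $4d$.

\paragraph{Step 4: filling and emptying a gate.}
We claim that
\begin{align}
Z_j(l)-Z_j(k)&\ge R_\ell(l-k)-E&&\text{if the gate is on throughout }[k,l),\label{eq: on}\\
Z_j(k+1)&\le\max\{Z_j(k)-n^{16},\,d\}&&\text{if the gate is off at }k.\label{eq: off}
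\end{align}

First let $\ell\ge2$, and suppose the gate is on throughout $[t,t+e)$. By (I3), some input $U_i$ gains at least $(R_{\ell-1}-1)e$ in this window. Therefore
\[
Y(t+e)\ge U_i(t+e)+x_i(t+e)\ge Y(t)-4d+(R_{\ell-1}-1-n)e\ge Y(t)+R_\ell e.
\]

Next let $\ell=1$, so that $d=n^{21}$. Suppose the gate is on throughout $[t_1,t_2)$, where $t_1$ and $t_2$ are consecutive jumps, and put $t=t_1+n^{15}$. By Eq.~\ref{eq: lag}, the lags at $t_1$ and at $t$ are at most $3d$. Since $U_0(t_1)=0$, $U_0(t)\ge n^{30}/2$ and $U_1=0$,
\[
x_0(t_1)\ge Y(t_1)-3d,\qquad x_1(t)\ge Y(t)-3d\ge x_0(t)+n^{30}/2-3d.
\]
Using $t_2-t_1\le2n^{26}$, we obtain
\[
Y(t_2)\ge x_1(t_2)\ge Y(t_1)+n^{30}/2-6d-n(t_2-t_1)\ge Y(t_1)+R_1(t_2-t_1).
\]

In both cases, $[k,l)$ is covered by consecutive windows of the kind just treated, apart from end pieces of total length at most $4n^6e$. These pieces cost at most $4n^6e(R_\ell+n)$. Passing between $Y$ and $Z_j$ costs at most $2n^{29}e$, by Eq.~\ref{eq: Y and Z}. The sum is less than $E$, which proves Eq.~\ref{eq: on}.

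Now suppose the gate is off. A node with $x_i<Z_j-d/2$ ends the iteration below $Z_j-d/2+n^{19}\le Z_j-n^{16}$. The other nodes do not rise, and if $Z_j\ge d$ they fall by at least $n^{16}$. This proves Eq.~\ref{eq: off}.

\paragraph{Step 5: oscillation of the three gates.}
By (I2) and Eq.~\ref{eq: Gamma},
\begin{equation}
\label{eq: rise}
Z_j(l)-Z_j(k)\le2n^6(l-k)+2E.
\end{equation}
Call an iteration $k$ a \emph{$j$-switch} if $Z_j(k)\ge\theta_j-n^2E$ and $Z_{j-1}(k)\le\theta_{j-1}/4$.

Up to iteration $2n^4E$, Eq.~\ref{eq: rise} gives $Z_0\le\theta_0/4$. Gate $1$ is therefore on, and Eq.~\ref{eq: on} gives $Z_1(2n^4E)\ge2n^7E-E\ge\theta_1$. Thus $2n^4E$ is a $1$-switch.

Let $k$ be a $j$-switch, and let $k'$ be the first later iteration with $Z_{j-1}>\theta_{j-1}-n^2E$. Then the following hold in turn.
\begin{enumerate}
\item By Eq.~\ref{eq: rise}, $Z_{j-1}\le\theta_{j-1}/2$ on $[k,k+2E]$. In particular, $k'>k+2E$.
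\item Gate $j$ is on throughout $[k,k')$. By Eq.~\ref{eq: on}, $Z_j\ge n^7E/2$ on $[k,k']$, and $Z_j\ge\theta_j+n^2E$ on $[k+E,k']$.
\item Gate $j+1$ is therefore off on $[k+E,k']$. Since $Z_{j+1}\le2n^{15}E$, Eq.~\ref{eq: off} gives $Z_{j+1}\le d$ on $[k+2E,k']$.
\item Gate $j+2=j-1$ is therefore on throughout $[k+2E,k']$. By Eq.~\ref{eq: on} and $\theta_{j-1}\le n^{11}E$, we have $k'-k\le2n^8E$. By item 3, $k'$ is a $(j-1)$-switch.
\end{enumerate}
The switches thus cycle through the three gates. Each $Z_j$ is zero initially and, by item 3, is at most $d$ at least once in every $7n^8E$ iterations. Eq.~\ref{eq: rise} gives
\[
Z_j\le d+14n^{14}E+2E\le n^{15}E
\]
at all iterations up to $k^\dagger$. Hence $k^\dagger=\infty$, and (I1) follows. Item 2 gives (I4).

Finally, at every iteration $k$ some index $j$ satisfies $Z_{j-1}(k)\le\theta_{j-1}/2$. This holds before the first switch, and afterwards by items 1 and 3. By Eq.~\ref{eq: rise}, gate $j$ is then on throughout $[k,k+E)$, and Eq.~\ref{eq: on} gives (I3). The induction is complete.

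\subsection{Proof of Lemma~\ref{lem: amplification}}
The first inequality in Eq.~\ref{eq: top scale} gives $2n^4e_L\le n^{69}/\eta$. For $k\ge n^{69}/\eta$, (I4) therefore provides a gate with $Z^L_j\ge n^7e_L/2$. By (I1), its output is at least $n^6e_L$. At the node attaining $Z^L_j$, the hold branch shows that the unregularised value is at least $Z^L_j-e_{L-1}\ge e_L$. Returning to the original units and using $e_Lu\ge\epsilon$ proves both claims. \qed

\end{document}
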